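\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Pd}{\varPi^d}
\newcommand{\Pg}{\varPi^g}
\newcommand{\vs}{\varsigma}
\newcommand{\Sp}{S^+_\sharp}

\begin{document}

\noindent{\bf\Large A one-identity proof of global optimality for mixed integer fourth-order polynomial minimization with fixed cost terms}

\vspace{2em}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}~
Jin and Gao showed that a critical point of their canonical dual function in the positive definite region solves both the dual problem and a mixed-integer quartic problem with fixed costs, with equal optimal values. We give a short, self-contained proof. The difference between the primal and dual objectives is written as three squares plus two constraint slacks. The signs of these terms give weak duality, and the derivative of the same identity shows that all five vanish at a critical point. No conjugate function, concavity, minimax relation or formula for the derivative of a matrix inverse is used. The argument also gives uniqueness of the minimizer and covers KKT points.

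\vspace{1em}

\noindent\textbf{Keywords}~ Canonical duality $\cdot$ Fixed charge problem $\cdot$ Quartic polynomial $\cdot$ Global optimality certificate

\vspace{1em}

\noindent\textbf{Mathematics Subject Classification}~ 90C11, 90C26, 90C46

\section{Introduction}

The subject of this note is the problem
\[
(\mathcal P_b):\qquad \min\{P(x,v)=Q(x)+\tfrac12\xi(x)^2-f^Tv \mid (x,v)\in\chi_v\},
\]
where
\[
Q(x)=\tfrac12x^TAx-c^Tx,\qquad \xi(x)=\tfrac12x^TBx-\alpha,\qquad
\chi_v=\{(x,v)\in\R^n\times\{0,1\}^n\mid -v\le x\le v\}.
\]
The $n\times n$ matrices $A$ and $B$ are symmetric, $B\succeq0$, $\alpha>0$, and $c,f\in\R^n$.

The binary variable $v_i$ switches $x_i$ on or off, as in the fixed charge models of integer programming \cite{PRW}. Canonical duality, which goes back to Gao and Strang \cite{GS}, was applied to $0$--$1$ quadratic programs in \cite{FGSW}, to box constraints in \cite{Gbox} and to quadratic programs with fixed costs in \cite{GRS}. Jin and Gao \cite{JG} extended it to $(\mathcal P_b)$. Their main result is the global optimality theorem \cite[Theorem 3]{JG}. They prove it by building the dual through a Fenchel transformation, establishing a complementary-dual principle, computing the Hessian of the dual to obtain concavity, and interchanging a minimum and a maximum.

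Shorter arguments are known. Chen and Gao \cite[Theorem 4(1)]{CG} treat an unconstrained problem using the dual Hessian and Fenchel's inequality. Z\u alinescu avoids the Hessian, for quadratic programs in \cite[Propositions 4 and 9]{Z1} and for objectives general enough to include $(\mathcal P_b)$ in \cite[Proposition 2 and (12)]{Z2} and \cite[Lemma 7 and Proposition 11]{Z3}. His is the closest work and the shortest earlier route known to us, and it already yields uniqueness and the KKT case. For a quartic objective it has three parts. The dual gradient is computed by differentiating a matrix inverse. Equality of the primal and dual values comes from the equality case of the Fenchel--Young inequality. Dual optimality comes from biconjugation and a chain of inf--sup inequalities.

Here one algebraic identity replaces all three parts. The ideas behind it are classical. Weak duality together with a point of equality is the Lagrangian sufficiency principle \cite{E}; see \cite{BT} for binary quadratic problems. The first two terms of the identity are the gap function of \cite{GS}, evaluated at a displacement. Reading off a gradient from a remainder that vanishes to second order is the envelope argument, in the primal-dual form of Silberberg \cite{S}. Our contribution is to arrange these so that the theorem needs only the expansion of three squares and the product rule.

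Section 2 defines the dual and verifies the identity, and Section 3 proves the theorem. The whole proof consists of Lemma \ref{lem:gap} and Theorem \ref{thm:main}; what follows them is not needed for it. Sections 4 and 5 draw consequences for existence, uniqueness and decoupled problems. Section 6 gives an example and Section 7 concludes.

\section{Canonical dual problem}

We write $\circ$ and $\oslash$ for componentwise product and quotient, and $e$ for the vector of ones. Then
\begin{equation}\label{eq:feas}
(x,v)\in\chi_v\iff x\circ x\le v\ \text{ and }\ v\circ v=v.
\end{equation}
For $y=(\vs,\sigma_1,\sigma_2)\in\R\times\R^n\times\R^n$ let
\[
G=G(\vs,\sigma_1)=A+\vs B+2\Diag(\sigma_1).
\]
On the open set $\Omega=\{y\mid\det G\ne0,\ \sigma_2>0\}$ define
\[
x_y=G^{-1}c,\qquad v_y=\tfrac12(f+\sigma_1+\sigma_2)\oslash\sigma_2,
\]
and the canonical dual function of \cite{JG},
\[
\Pd(y)=-\tfrac12c^TG^{-1}c-\sum_{i=1}^n\frac{(f+\sigma_1+\sigma_2)_i^2}{4(\sigma_2)_i}-\tfrac12\vs^2-\alpha\vs .
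\]
All three are rational in $y$ and smooth on $\Omega$. The dual problem is to maximize $\Pd$ over
\[
\Sp=\{y\mid \vs\ge-\alpha,\ \sigma_1\ge0,\ \sigma_2>0,\ G\succ0\}\subset\Omega .
\]

\begin{lemma}\label{lem:gap}
For all $x,v\in\R^n$ and $y\in\Omega$,
\begin{equation}\label{eq:gap}
\begin{split}
P(x,v)-\Pd(y)={}&\tfrac12(x-x_y)^TG(x-x_y)+(v-v_y)^T\Diag(\sigma_2)(v-v_y)\\
&+\tfrac12(\vs-\xi(x))^2+\sigma_1^T(v-x\circ x)+\sigma_2^T(v-v\circ v).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $Gx_y=c$ and $2\sigma_2\circ v_y=f+\sigma_1+\sigma_2$, the first three terms on the right expand to
\begin{gather*}
Q(x)+\vs\,\xi(x)+\alpha\vs+\sigma_1^T(x\circ x)+\tfrac12c^TG^{-1}c,\\
\sigma_2^T(v\circ v)-(f+\sigma_1+\sigma_2)^Tv+\sum_{i=1}^n\frac{(f+\sigma_1+\sigma_2)_i^2}{4(\sigma_2)_i},\\
\tfrac12\vs^2-\vs\,\xi(x)+\tfrac12\xi(x)^2 .
\end{gather*}
Adding these and the last two terms leaves $P(x,v)-\Pd(y)$.
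\end{proof}

\section{Global Optimality Criteria}

The following is \cite[Theorem 3]{JG}, with uniqueness added.

\begin{theorem}\label{thm:main}
Let $\bar y=(\bar\vs,\bar\sigma_1,\bar\sigma_2)\in\Sp$ be a critical point of $\Pd$, and put $(\bar x,\bar v)=(x_{\bar y},v_{\bar y})$. Then $(\bar x,\bar v)\in\chi_v$ and
\[
P(\bar x,\bar v)=\min_{(x,v)\in\chi_v}P(x,v)=\max_{y\in\Sp}\Pd(y)=\Pd(\bar y).
\]
Moreover, $(\bar x,\bar v)$ is the only global minimizer of $(\mathcal P_b)$.
\end{theorem}

\begin{proof}
Fix $(x,v)=(\bar x,\bar v)$ in \eqref{eq:gap} and differentiate with respect to $y$ at $\bar y$. The first two terms contribute nothing, because each contains two factors that vanish at $\bar y$. Hence
\begin{equation}\label{eq:grad}
-\nabla\Pd(\bar y)=\bigl(\bar\vs-\xi(\bar x),\ \ \bar v-\bar x\circ\bar x,\ \ \bar v-\bar v\circ\bar v\bigr).
\end{equation}
By hypothesis this vector is zero. So $(\bar x,\bar v)\in\chi_v$ by \eqref{eq:feas}, and all five terms of \eqref{eq:gap} vanish at $(\bar x,\bar v,\bar y)$. On $\chi_v\times\Sp$ all five are nonnegative. Therefore
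\[
\Pd(y)\le P(\bar x,\bar v)=\Pd(\bar y)\le P(x,v)\qquad\text{for all }y\in\Sp,\ (x,v)\in\chi_v .
\]
If $(x,v)\ne(\bar x,\bar v)$, one of the first two terms is positive at $(x,v,\bar y)$, so the last inequality is strict.
\end{proof}

The derivation of \eqref{eq:grad} is valid at every $\bar y\in\Omega$, so it also handles points where a sign constraint is active. This case occurs in \cite[Examples 4 and 8]{JG}. Call $\bar y\in\Omega$ a \emph{KKT point} if $\bar\vs\ge-\alpha$, $\bar\sigma_1\ge0$, $\nabla\Pd(\bar y)\le0$, and each partial derivative vanishes unless its variable is at its lower bound.

\begin{theorem}\label{thm:kkt}
At a KKT point $\bar y$, the pair $(\bar x,\bar v)=(x_{\bar y},v_{\bar y})$ lies in $\chi_v$ and $P(\bar x,\bar v)=\Pd(\bar y)$. If also $\bar y\in\Sp$, all conclusions of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
By \eqref{eq:grad} and $\bar\sigma_2>0$, the KKT conditions give
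\[
\bar v\circ\bar v=\bar v,\qquad \bar x\circ\bar x\le\bar v,\qquad \bar\sigma_1^T(\bar v-\bar x\circ\bar x)=0,\qquad \xi(\bar x)\le\bar\vs .
\]
The last relation is an equality if $\bar\vs>-\alpha$. It is also an equality if $\bar\vs=-\alpha$, since $B\succeq0$ gives $\xi(\bar x)\ge-\alpha$. Thus $(\bar x,\bar v)$ is feasible and all five terms of \eqref{eq:gap} vanish. For $\bar y\in\Sp$ we finish as before.
\end{proof}

The first assertion is the complementary-dual principle \cite[Theorem 1]{JG}. That theorem also admits a singular $G$ with $c$ in its range, using the Moore--Penrose inverse and taking the right side of \eqref{eq:grad} as the negative gradient. With this convention the proof is unchanged, because Lemma \ref{lem:gap} needs only $Gx_y=c$.

The reduced dual of \cite{JG} is obtained by choosing $\sigma_2=|f+\sigma_1|$. Where no component of $f+\sigma_1$ is zero, put
\[
\Pg(\vs,\sigma_1)=\Pd(\vs,\sigma_1,|f+\sigma_1|)
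=-\tfrac12c^TG^{-1}c-\sum_{i=1}^n\max\{(f+\sigma_1)_i,0\}-\tfrac12\vs^2-\alpha\vs .
\]
We then recover \cite[Theorem 4]{JG}.

\begin{theorem}\label{thm:red}
Suppose that $\bar y=(\bar\vs,\bar\sigma_1,|f+\bar\sigma_1|)\in\Sp$ and $\nabla\Pg(\bar\vs,\bar\sigma_1)=0$. Let $\bar v_i=1$ if $(f+\bar\sigma_1)_i>0$, and $\bar v_i=0$ otherwise. Then $(G(\bar\vs,\bar\sigma_1)^{-1}c,\bar v)$ is the unique global minimizer of $(\mathcal P_b)$.
\end{theorem}

\begin{proof}
Here $v_{\bar y}=\bar v$ is binary, so $\nabla_{\sigma_2}\Pd(\bar y)=0$ by \eqref{eq:grad}. By the chain rule, the other partial derivatives of $\Pd$ at $\bar y$ equal those of $\Pg$. Hence Theorem \ref{thm:main} applies.
\end{proof}

\section{Existence and Uniqueness Criteria}

The criterion in \cite[Theorem 6]{JG} assumes, among other things, that $\det G(\vs,\sigma_1)=0$ forces $\vs\ge-\alpha$. As printed, this is never satisfied: take $\vs<-\alpha$ and $\sigma_1=-\lambda e/2$, with $\lambda$ an eigenvalue of $A+\vs B$. Formula \eqref{eq:grad} gives an exact criterion instead.

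\begin{theorem}\label{thm:exist}
The function $\Pd$ has a critical point in $\Sp$ if and only if there are $\bar x\in\{-1,0,1\}^n$ and $\sigma_1\ge0$ such that
\begin{equation}\label{eq:crit}
G(\xi(\bar x),\sigma_1)\succ0,\qquad G(\xi(\bar x),\sigma_1)\,\bar x=c,\qquad
(2\bar x\circ\bar x-e)\circ(f+\sigma_1)>0 .
\end{equation}
In that case $(\xi(\bar x),\sigma_1,|f+\sigma_1|)$ is a critical point in $\Sp$, and $(\bar x,\bar x\circ\bar x)$ is the unique global minimizer of $(\mathcal P_b)$. If $\bar x$ has no zero component, the critical point in $\Sp$ is unique as well.
\end{theorem}

\begin{proof}
By \eqref{eq:grad}, $y$ is critical exactly when $\bar x=x_y$ lies in $\{-1,0,1\}^n$, $\vs=\xi(\bar x)$ and $v_y=\bar x\circ\bar x$. The last equation reads $\sigma_2=(2\bar x\circ\bar x-e)\circ(f+\sigma_1)$, and $\xi(\bar x)\ge-\alpha$ is automatic. This gives the equivalence, and Theorem \ref{thm:main} gives the minimizer.

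Since the minimizer is unique, all critical points in $\Sp$ have the same $\bar x$, and so the same $\vs$. If $\bar x_i\ne0$, row $i$ of $G\bar x=c$ determines $(\sigma_1)_i$, which in turn determines $(\sigma_2)_i$.
\end{proof}

\section{Application to Decoupled Problem}

For diagonal data the criterion can be checked directly, which yields \cite[Theorem 7]{JG}.

\begin{theorem}
Let $A=\Diag(a)$, $B=\Diag(b)$ and $c_i\ne0$ for all $i$. Put
\[
\bar\vs=\tfrac12e^Tb-\alpha,\qquad \bar\sigma_1=\tfrac12(|c|-a-\bar\vs b),\qquad \bar\sigma_2=f+\bar\sigma_1 .
\]
If $\bar\sigma_1>0$ and $\bar\sigma_2>0$, then $(\bar\vs,\bar\sigma_1,\bar\sigma_2)$ is the only critical point of $\Pd$ in $\Sp$ and maximizes $\Pd$ there. The unique global minimizer of $(\mathcal P_b)$ is $(c\oslash|c|,e)$.
\end{theorem}

\begin{proof}
For $\bar x=c\oslash|c|$ we have $\xi(\bar x)=\bar\vs$ and $G(\bar\vs,\bar\sigma_1)=\Diag(|c|)$, so \eqref{eq:crit} holds. Apply Theorems \ref{thm:exist} and \ref{thm:main}.
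\end{proof}

\section{Example}

The identity turns a dual solution into a certificate that can be checked by hand.

\begin{example}
The data of \cite[Example 7]{JG} are $\alpha=8$, $f=(3,2,3)$, $c=(10,6,7)$ and the matrices $A$, $B$ below. At $\bar y=(-\frac12;\ \frac52,\frac{39}4,6;\ \frac{11}2,\frac{47}4,9)$ we have
\[
A=\begin{bmatrix}4&0&1\\0&-4&-6\\1&-6&4\end{bmatrix},\quad
B=\begin{bmatrix}7&-3&-4\\-3&8&2\\-4&2&10\end{bmatrix},\quad
G=\frac12\begin{bmatrix}11&3&6\\3&23&-14\\6&-14&22\end{bmatrix}.
\]
The matrix $G$ is positive definite by strict diagonal dominance, and $x_{\bar y}=v_{\bar y}=e$. On $\chi_v$, identity \eqref{eq:gap} reads
\[
P(x,v)+\tfrac{271}8=\tfrac12(x-e)^TG(x-e)+\bar\sigma_2^T(e-v)+\tfrac12\bigl(\xi(x)+\tfrac12\bigr)^2+\bar\sigma_1^T(v-x\circ x).
\]
Every term on the right is nonnegative, and $\xi(e)=-\frac12$. So the minimum is $-271/8$, attained only at $x=v=e$.
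\end{example}

\section{Conclusions and further work}

The global optimality theorem of Jin and Gao follows from identity \eqref{eq:gap} alone, used once for its signs and once for its derivative. The theorem remains a sufficient condition, since $\Sp$ need not contain a critical point or a KKT point. In that situation \eqref{eq:gap} still shows that every $y\in\Sp$ gives a lower bound, and it splits the gap at any feasible point into five nonnegative parts. Whether this splitting is useful for choosing branching variables is left open.

\end{document}
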